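# Pseudoconcavity of a linear function plus matrix ratios with independent denominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the pseudoconcavity of $h^Tx+\sum_b \operatorname{tr}(D_b(x)^{-1}C_b(x))$ on the set where all the $D_b(x)$ are positive definite. Here $C_b$ and $D_b$ are affine, real symmetric or complex Hermitian, the denominators vary independently, and no ratio is constant. For any number of ratios of any orders, the pseudoconcave functions form four explicit families. The case of one scalar ratio is a theorem of Carosi and Martein. If the orders add up to at least four, or to three with $h\ne0$, pseudoconcavity is equivalent to concavity after a Charnes-Cooper transformation. This threshold is sharp.

**Key words:** Fractional programming, pseudoconcavity, matrix ratios, cross-positive maps.

**Mathematics Subject Classification** 90C32, 26B25, 90C22

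## 1 Introduction

A sum of ratios may have many local maxima, so it is useful to know when it is pseudoconcave. Carosi and Martein [6, Theorem 2.1] settled this for a linear function plus one linear ratio, on the half-space where the denominator is positive. Their result also follows from the study of quadratic fractional functions in [3]. Sums of two linear ratios are considered in [5], the nonnegative orthant in [7], and further classes in [4, Chapter 7]. All these works concern scalar denominators.

In optimal design [10] and signal processing [13], the denominator is often a positive definite matrix $D$ and the ratio is $\operatorname{tr}(D^{-1}C)$. We know of no earlier characterization of pseudoconcavity in this setting. In this paper we extend the theorem of [6] to any number of such ratios, of arbitrary orders. We assume that the denominators vary independently, which for one scalar ratio is the assumption $d\neq0$ of [6].

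The answer consists of four families. The first reduces to the two cases of [6]. The second consists of products of a linear function of the denominators and a linear function of their inverses. The third requires a denominator of order two. The fourth occurs only in total order at most three, and contains functions that no Charnes-Cooper transformation [8] makes concave. Section 2 proves the characterization, and Section 3 applies it to the maximization problem.

## 2 On the pseudoconcavity of a sum of matrix ratios

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$; for $\mathbb F=\mathbb R$, Hermitian means symmetric. Consider

$$f(x)=h^Tx+\sum_{b=1}^p\operatorname{tr}\big(D_b(x)^{-1}C_b(x)\big),\qquad x\in H=\{x\in\mathbb R^n: D_b(x)\succ0\ \ \forall b\},\tag{2.1}$$

where $p\ge1$ and $C_b,D_b$ are affine maps into the Hermitian matrices of order $r_b$. We put $N=r_1+\dots+r_p$ and assume throughout:

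* **(A1)** the map $x\mapsto(D_1(x),\dots,D_p(x))$ is onto the space of all $p$-tuples of Hermitian matrices of these orders;
* **(A2)** none of the $p$ ratios is constant.

The function $f$ is pseudoconcave if $f(x)<f(x')$ implies $\nabla f(x)^T(x'-x)>0$. It is then quasiconcave, that is, its upper level sets are convex [1].

**Example 2.1** *Let $f(D)=-\sum_i D_{ii}(D^{-1})_{ii}$ on the positive definite matrices of order four, and let $G=\begin{pmatrix}9&6\\6&9\end{pmatrix}$. The value of $f$ is $-28/5$ at $\operatorname{diag}(G,I)$ and at $\operatorname{diag}(I,G)$, and $-25/4$ at their midpoint. So $f$ is not quasiconcave. We shall see that in orders two and three it is pseudoconcave.*

We shall use homogeneous coordinates. By (A1), we can take $X_b=D_b(x)$, together with a vector $z\in\mathbb R^m$, $m\geq0$, as affine coordinates. Add a block $X_0$ of order $r_0=1$, and let $\mathcal V$ be the space of Hermitian matrices $X=\operatorname{diag}(X_0,\dots,X_p)$. These act on $E=E_0\oplus\dots\oplus E_p$, where $E_b=\mathbb F^{r_b}$. Then $-f$ is the restriction to $X_0=1$ of

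$$F(X,z)=\operatorname{tr}\big(X^{-1}(L(X)+M(z))\big),\qquad (X,z)\in K=\{(X,z):X\succ0\},\tag{2.2}$$

where $L:\mathcal V\to\mathcal V$ and $M:\mathbb R^m\to\mathcal V$ are linear. The term $-h^Tx$ is the ratio with denominator $X_0$. Since $F$ is homogeneous of degree zero, $f$ is quasiconcave if and only if $F$ is quasiconvex on $K$.

Call a nonzero vector *pure* if it lies in one $E_b$. For orthogonal pure vectors $v,w$ put

$$\rho(v,w)=w^*L(vv^*)w .$$

The map $L$ is *cross-positive* if $\rho\ge0$; this is the notion of Schneider and Vidyasagar [12]. We use the same term for maps on any subcollection of the blocks. Finally, we write $Q[v]=v^*Qv$.

**Theorem 2.1** *Under (A1) and (A2), $f$ is pseudoconcave on $H$ if and only if it is quasiconcave on $H$. This happens if and only if, up to an additive constant, $F$ has one of the following forms:*

*i) for a block $c\in\{0,\dots,p\}$ of order one, a linear form $a$ and matrices $Q_b\succeq0$,*
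$$F=\frac{a(X,z)}{X_c}+X_c\sum_{b\ne c}\operatorname{tr}(Q_bX_b^{-1});$$

*ii) for positive semidefinite $P,Q\in\mathcal V$,*
$$F=\operatorname{tr}(PX)\operatorname{tr}(QX^{-1});$$

*iii) for a block $c$ of order two, a cross-positive map $\Lambda$ and matrices $P_c,Q_b\succeq0$,*
$$F=\operatorname{tr}\big(X_c^{-1}\Lambda(X_c)\big)+\operatorname{tr}(P_cX_c)\sum_{b\ne c}\operatorname{tr}(Q_bX_b^{-1});$$

*iv) for a matrix $Y$ of order at most three, formed by some of the diagonal blocks of $X$, and a cross-positive map $\Lambda$,*
$$F=\operatorname{tr}\big(Y^{-1}\Lambda(Y)\big).$$

The proof studies the restrictions of $F$ to simultaneously diagonalizable matrices. A *frame* is a basis $v_0,\dots,v_N$ of $E$ consisting of pure vectors, listed block by block. Let $w_0,\dots,w_N$ be the dual basis, so that $w_j^*v_i=\delta_{ij}$. For $X=\sum t_iv_iv_i^*$ with $t>0$ we have $X^{-1}=\sum t_j^{-1}w_jw_j^*$, and hence

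$$F(X,0)=\text{const}+\sum_{i\ne j}\rho_{ij}\frac{t_i}{t_j},\qquad \rho_{ij}=\rho(v_i,w_j).\tag{2.3}$$

We call $\rho_{ij}$, $i\ne j$, the *entry* in row $i$ and column $j$. Polynomials and rational functions always refer to real coordinates, and "generic" means outside the zero set of a nonzero polynomial. We need five elementary facts.

**(F1)** Any two positive definite matrices of $\mathcal V$ are diagonal in a common frame, by simultaneous congruence in each block [9]. Thus $\rho\equiv0$ implies that $F(\cdot,0)$ is constant. By linearity, $\rho$ determines $F(\cdot,0)$ up to a constant.

**(F2)** Suppose some independent pure vectors $v$ are all orthogonal to some independent pure vectors $w$. Then they occur in one frame, as $v_i$'s and $w_j$'s with disjoint sets of indices. Indeed, in each block, extend the $v$'s to a basis of the orthogonal complement of the $w$'s, and add vectors dual to the $w$'s.

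**(F3)** The entries are rational functions of the frame. A rational identity valid on a nonempty open set of frames is therefore valid for all frames. In a generic frame, only the identically zero entries vanish. This zero pattern is invariant under permutations of indices within a block.

**(F4)** Let a Hermitian form $R$ be nonzero on a subspace $U\subseteq E_b$. Suppose $\dim U$ exceeds the number of occurrences of $b$ in a pair of blocks $(c,c')$. Then a generic pair $(v,v')\in E_c\times E_{c'}$ is orthogonal to a vector $\omega\in U$, rational in $(v,v')$, with $R[\omega]\ne0$.

To see this, fix $w\in U$ with $R[w]\ne0$ and let $\omega$ be its orthogonal projection on $U\cap\{v,v'\}^\perp$. This is a regular rational function wherever those of $v,v'$ that lie in $E_b$ have independent projections on $U$. It equals $w$ if they are chosen independent in $U\cap w^\perp$.

**(F5)** Let $r_c=1$. Suppose $\rho(v,w)\ge0$ for $v\in E_c$, and $\rho(v,w)=0$ when neither vector is in $E_c$. Then $F(\cdot,0)$ has form i). This follows from (F1), taking $a=L(X)_c$ and $Q_b=L(ee^*)_b$ for a unit vector $e\in E_c$.

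**Lemma 2.1** *Let $\Phi(t)=\sum_{i\ne j}\rho_{ij}t_i/t_j$ be quasiconvex on the positive orthant. Then:*

*a) $\rho_{ij}\rho_{i'j'}=\rho_{ij'}\rho_{i'j}$ whenever $\{i,i'\}\cap\{j,j'\}=\emptyset$;*

*b) if column $k$ has a negative entry, then no other column has one, and $\rho_{ij}=0$ whenever $i,j\ne k$.*

**Proof** Fix $j\ne k$ and let $y$ collect the coordinates other than $t_j,t_k$. Put
$$A_1(y)=\sum_{i\ne j,k}\rho_{ij}t_i,\qquad A_2(y)=\sum_{i\ne j,k}\rho_{ik}t_i.$$
We first prove:

$$\text{if } A_1\not\equiv0 \text{ and } A_2\not\equiv0,\text{ they are proportional and have nonnegative coefficients.}\tag{2.4}$$

Set $t_j=\varepsilon s_1$ and $t_k=\varepsilon s_2$. As $\varepsilon\downarrow0$, the function $\varepsilon\Phi$ tends pointwise to $A_1(y)/s_1+A_2(y)/s_2$, which is therefore quasiconvex.

Take $y>0$ with $A_1(y)A_2(y)\ne0$, any vector $\eta$ and any real $\sigma$. Put $g_\nu=A_\nu(y)/s_\nu$ and $q_\nu=A_\nu(\eta)/A_\nu(y)$ for $\nu=1,2$. Along the direction
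$$\big(\eta,\ s_1(q_1+\sigma/g_1),\ s_2(q_2-\sigma/g_2)\big)$$
the first derivative of the limit function is zero, and half its second derivative is
$$\sigma(q_1-q_2)+\sigma^2(1/g_1+1/g_2).$$
This must be nonnegative for every $\sigma$, since a quasiconvex function has no strict local maximum on a line. Hence $q_1=q_2$ for all $\eta$, and $s_1/A_1(y)+s_2/A_2(y)\ge0$ for all $s_1,s_2>0$. So $A_1,A_2$ are proportional and positive at almost every $y>0$. This proves (2.4), and a) follows.

Suppose two columns $j,k$ have negative entries. Then $\Phi\to-\infty$ near a relative interior point of the facet $t_j=0$, and also near one of the facet $t_k=0$. The midpoint of these two points is interior, which contradicts quasiconvexity.

Now let $\rho_{lk}<0$; we may assume there are at least three indices. By (2.4), every column $j\ne k,l$ vanishes outside row $k$. The entries of column $l$ are nonnegative, so it remains to show that $\mu=\sum_{i\ne k,l}\rho_{il}$ is zero.

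Suppose $\mu>0$. Put $t_k=1$, $t_l=s$, and all other coordinates equal to $\tau$. Then
$$\Phi=-\alpha s+\beta\tau+\frac\gamma s+\frac\delta\tau+\mu\frac\tau s,$$
where $\alpha>0$, and $\beta\ge0$ by (2.4) for the columns $k,l$. For $\varepsilon>0$, the function $\Phi$ tends to $-\infty$ on every ray with direction $(\beta+\varepsilon,\alpha)$. By quasiconvexity it is nonincreasing on these rays. Letting $\varepsilon\downarrow0$ in the directional derivative gives
$$\frac{\mu\alpha}{s}-\frac{\mu\beta\tau}{s^2}-\frac{\beta\gamma}{s^2}-\frac{\alpha\delta}{\tau^2}\le0\qquad\forall s,\tau>0.$$
This fails for $s=\tau^{3/2}$ and large $\tau$. □

By Lemma 2.1 and (F2), a quasiconvex $F$ satisfies

$$\rho(v,w)\rho(v',w')=\rho(v,w')\rho(v',w)\qquad\text{for pure } v,v'\perp w,w'.\tag{2.5}$$

The identity is trivial when $v,v'$ or $w,w'$ are proportional. It is a matrix analogue of the tetrad equations of factor analysis [2].

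**Lemma 2.2** *Suppose that $\rho\ge0$, that (2.5) holds, and that in some frame one row has at least three nonzero entries. Then $F(\cdot,0)$ has form i), ii) or iii).*

**Proof** Let $\bar v$ be the vector of that row. Call a pure $w\perp\bar v$ *good* if $\rho(\bar v,w)\ne0$. The spaces $E_b\cap\bar v^\perp$ that contain good vectors have total dimension at least three. So, for any blocks $c,c'$, (F4) applies to one of these spaces. Hence a generic pair $(v,v')\in E_c\times E_{c'}$ is orthogonal to a good vector $\omega(v,v')$.

For a pure $v$ orthogonal to a good $w$, put
$$\varphi(v)=\rho(v,w)/\rho(\bar v,w)\ge0.$$
By (2.5), this does not depend on $w$. On each $E_c$, the function $\varphi$ agrees generically with a rational function.

For generic $(v,u)\in E_c\times E_c$, the same good vector $\omega(v,u)$ serves for all points $v+su$, $s\in\mathbb R$. Thus $\varphi(v+su)$ is a polynomial of degree at most two in $s$. The third differential of the rational function therefore vanishes, and it is a polynomial of degree at most two. Since $\varphi(\lambda v)=|\lambda|^2\varphi(v)$ for nonzero $\lambda\in\mathbb F$, it is a Hermitian form.

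We obtain $P\in\mathcal V$, $P\succeq0$, with $\varphi(v)=P[v]$ for generic $v$ in every block. Moreover $P\ne0$, because for generic $u$ in the block of $\bar v$ the coefficient of $s^2$ in $\varphi(u+s\bar v)$ is one.

Apply (2.5) with $w'=\omega(v,v')$ and divide by $\rho(\bar v,w')$. We get

$$\rho(v,w)P[v']=\rho(v',w)P[v]\tag{2.6}$$

for generic $(v,v')$ and every pure $w\perp v,v'$. By (F2) and (F3), this holds for all pure $v,v'\perp w$.

Call a block $c$ *exceptional* if $r_c\le2$ and $P$ vanishes outside block $c$. At most one block is exceptional. If $c$ is not exceptional, (F4) with $R=P$ shows that a generic pair $(w,u)\in E_c\times E_c$ is orthogonal to a pure $v$ with $P[v]\ne0$. By (2.6), the quotient $\rho(v,w)/P[v]$ does not depend on the choice of $v\perp w$. The argument used for $\varphi$ shows that it is generically a Hermitian form $Q_c[w]$, with $Q_c\succeq0$. By (2.6) and (F3),

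$$\rho(v,w)=P[v]\,Q_c[w]\qquad\text{for all pure } v\perp w,\ w\in E_c.\tag{2.7}$$

If no block is exceptional, (2.7) and (F1) give ii). If the exceptional block has order one, (2.7) and (F5) give i).

Finally, suppose the exceptional block $c$ has order two. For generic $w\in E_c$, a nonzero $v'\in E_c\cap w^\perp$ has $P[v']\ne0$. Then (2.6) gives $\rho(v,w)=0$ for every pure $v\notin E_c$, and by continuity this holds for all $w\in E_c$. Together with (2.7) and (F1), this gives iii), with $\Lambda(X_c)=L(X_c)_c$. □

**Proof of Theorem 2.1** We first show that each form gives a pseudoconcave $f$. It suffices to find, for any $y,y'\in K$, a number $\lambda>0$ such that $F$ is convex on the segment $[y,\lambda y']$. Indeed, $F'(y)y=0$ by homogeneity, so $F(y')<F(y)$ then implies
$$\lambda F'(y)(y'-y)=F'(y)(\lambda y'-y)\le F(\lambda y')-F(y)<0.$$

For $Q\succeq0$, the function $\operatorname{tr}(QX^{-1})$ is convex, since in a frame it equals $\sum Q[w_j]/t_j$. So $F$ is convex on the slice $X_c=1$ in case i), and on the slice $\operatorname{tr}(PX)=1$ in case ii), where we may assume $P\ne0$. In both cases we choose $\lambda$ to put $y$ and $\lambda y'$ on a common multiple of that slice.

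For the other forms, let $t_i,t_j$ be positive affine functions on a segment, with slopes $u_i,u_j$. Then

$$\left(\frac{t_i}{t_j}\right)''=\frac{2u_j(u_jt_i-u_it_j)}{t_j^3}\ge0\qquad\text{if } u_iu_j\le0.\tag{2.8}$$

In case iv), diagonalize the two matrices $Y,Y'$ in a common frame, with coordinates $t_i,t_i'$. Choose $\lambda$ so that a median of the at most three numbers $\lambda t'_i/t_i$ equals one; if there are only two, make either of them one. The slopes $u_i=\lambda t_i'-t_i$ then satisfy $u_iu_j\le0$ for $i\ne j$. Since all entries are nonnegative, (2.3) and (2.8) give convexity on the segment.

In case iii) we may assume $P_c\ne0$, since otherwise iv) holds. Take a segment in the slice $\operatorname{tr}(P_cX_c)=1$ and a common frame for its endpoints. The two slopes of block $c$ satisfy $P_c[v_i]u_i+P_c[v_j]u_j=0$, with nonnegative coefficients that are not both zero. Hence $u_iu_j\le0$, and $F$ is convex on this slice by (2.8).

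Conversely, assume that $F$ is quasiconvex. We proceed in three steps.

*Step 1: if $\rho(v,w)<0$, then $w$ lies in a block $c$ satisfying the hypotheses of (F5).* This step uses only the quasiconvexity of $F(\cdot,0)$.

Take a frame with $\rho_{lk}=\rho(v,w)<0$. The inequality persists in nearby frames. By Lemma 2.1 b) and (F3), we have $\rho_{ij}\equiv0$ for $i,j\ne k$.

The block of $k$ contains no index $k'\ne k,l$, since by symmetry we would have $\rho_{lk'}\not\equiv0$. Suppose this block consists of $k$ and $l$. Keep $v_l=v$ and choose $v_k$ close to $v$ and independent of it. After rescaling, $w_k=w$ and $w_l$ is close to $w$. Then both $\rho_{lk}$ and $\rho_{kl}$ are negative, contradicting Lemma 2.1 b). Thus $k$ is alone in its block.

If $\rho(v_k,w')<0$ for some $w'$, the same argument puts $w'$ in a block of order one. That entry is then negative in every frame, and we again have two columns with negative entries. This proves the claim. In particular, i) holds if $M=0$ and $\rho$ takes a negative value.

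*Step 2: if $M\ne0$, then i) holds.* Take $z_1$ with $M(z_1)\ne0$. In a frame,
$$F(X,sz_1)=F(X,0)+s\,g(t),\qquad g(t)=\sum_j m_j/t_j,\qquad m_j=M(z_1)[w_j].$$
Choose the frame so that $m_j\ne0$ for every index in every block where $M(z_1)$ is nonzero. Changing the sign of $z_1$ if necessary, we have $g>0$ on an open ball.

Convexity of the lower level sets shows that $(\tau-F(X,0))/g$ is concave in $t$ on this ball, for every real $\tau$. Letting $\tau\to\pm\infty$, we find that $1/g$ agrees there with an affine function $\ell$. The rational identity $\ell g=1$ forces $\ell$ to vanish on each hyperplane $t_j=0$ with $m_j\ne0$. So only one $m_j$ is nonzero, and $M(z_1)$ is supported on one block of order one. By linearity, this is the same block $c$ for every $z_1$.

Choose $b\ne c$ and restrict $F$ to the subspace $z=s\operatorname{tr}(X_b)z_1$, with $s$ fixed. This changes only the column of block $c$, and for a suitable $s$ it makes an entry of that column negative. By Step 1, the original $\rho$ satisfies the hypotheses of (F5) at $c$. Hence i) holds, with $a=L(X)_c+M(z)_c$.

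*Step 3: $M=0$ and $\rho\ge0$.* Fix a generic frame. By (A2), (F1) and (F3), every column $j\ne0$ is nonzero.

If row $0$ and column $0$ both vanish, then $F$ does not depend on $X_0$, and we discard the index $0$. If at most three indices remain, iv) holds. So assume that at least four remain.

A row $i$ with two nonzero entries has a nonzero entry in every nonzero column $j'\ne i$. Indeed, take $\rho_{i'j'}\ne0$, choose $j\ne i'$ with $\rho_{ij}\ne0$, and apply Lemma 2.1 a). There are now two cases.

Suppose first that all remaining columns are nonzero. We claim that some row has two nonzero entries. Otherwise choose nonzero entries in four different columns; they lie in four different rows. By Lemma 2.1 a), any two of them, $\rho_{ij}$ and $\rho_{i'j'}$, satisfy $i=j'$ or $i'=j$. For a fixed $\rho_{ij}$, each alternative holds for at most one of the other three entries, a contradiction. So some row has two, and hence at least three, nonzero entries. Lemma 2.2 applies.

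Suppose instead that column $0$ vanishes and row $0$ does not. If row $0$ has two nonzero entries, it has at least three, and Lemma 2.2 applies. Otherwise it has exactly one, say $\rho_{0k}$. By (F3), the index $k$ is alone in its block. For $i,j\ne0,k$, Lemma 2.1 a) gives $\rho_{0k}\rho_{ij}=\rho_{0j}\rho_{ik}=0$. All entries outside row and column $k$ therefore vanish. Since the frame is generic, they vanish identically, and (F5) gives i). □

**Remark 2.1** *For $p=r_1=1$, write the ratio as $(c^Tx+c_0)/(d^Tx+d_0)$. Forms ii) and iv) are then contained in i), and iii) does not occur. Form i) for the block $X_1$ says that $h=\alpha d$ with $\alpha\le0$. For the block $X_0$ it says that $c=kd$ with $c_0-kd_0\le0$. These are the two conditions of [6, Theorem 2.1].*

For a single matrix ratio, setting $X_0=1$ in Theorem 2.1 gives the following list.

**Corollary 2.1** *Let $p=1$, $r=r_1\ge2$ and $D=D_1(x)$. Under (A1) and (A2), $f$ is pseudoconcave on $H$ if and only if, up to a constant, $-f$ is one of the following:*

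*a) an affine function of $x$ plus $\operatorname{tr}(QD^{-1})$;*

*b) $(\alpha+\operatorname{tr}(PD))(\beta+\operatorname{tr}(QD^{-1}))$;*

*c) $\operatorname{tr}(PD)+\operatorname{tr}(QD^{-1})+\operatorname{tr}(D^{-1}\Lambda(D))$, with $r=2$;*

*d) $\operatorname{tr}(D^{-1}\Lambda(D))$, with $r=3$.*

*Here $\alpha,\beta\ge0$, $P,Q\succeq0$, and $\Lambda$ is cross-positive.*

**Remark 2.2** *Every linear map that preserves positive semidefiniteness is cross-positive. Taking $\Lambda(D)=\operatorname{diag}(D_{11},\dots,D_{rr})$ proves the assertion about orders two and three in Example 2.1.*

## 3 A matrix fractional problem

Consider the problem

$$\mathcal P:\quad \max f(x),\qquad x\in S=\{x\in H: Ax\le b\}\neq\emptyset .$$

In homogeneous coordinates $y=(X,z)$, the constraints become $y\in K$ and $\hat Ay\le0$ for a suitable linear map $\hat A$. A Charnes-Cooper transformation [8, 11] replaces the normalization $X_0=1$ by $\ell(y)=1$, where $\ell$ is a linear form positive on $K$. We say that it makes $f$ concave if $F$ is convex on $K\cap\{\ell=1\}$.

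**Theorem 3.1** *Assume (A1) and (A2), and suppose that $N\ge4$, or that $N=3$ and $h\ne0$. Then $f$ is pseudoconcave on $H$ if and only if a Charnes-Cooper transformation makes it concave.*

**Proof** Convexity on a slice implies pseudoconcavity, by the first paragraph of the proof of Theorem 2.1.

Conversely, let $f$ be pseudoconcave, and suppose that iv) holds. Then $M=0$, and by (2.3) the columns of every block outside $Y$ vanish in all frames. By (F1), the corresponding ratios are constant. So $Y$ contains $X_1,\dots,X_p$ by (A2), and it also contains $X_0$ if $h\ne0$. Its order is then at least four, a contradiction.

Hence one of i), ii), iii) holds. The proof of Theorem 2.1 shows that $F$ is convex on the slice given, respectively, by $\ell=X_c$, $\ell=\operatorname{tr}(PX)$ or $\ell=\operatorname{tr}(P_cX_c)$. □

The next example shows that the conclusion fails, for every block structure, when $N=2$ and when $N=3$, $h=0$.

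**Example 3.1** *Let $Y=X$ if $N=2$, and $Y=\operatorname{diag}(X_1,\dots,X_p)$ if $N=3$. Put*
$$F=Y_{11}(Y^{-1})_{22}+Y_{22}(Y^{-1})_{33}+Y_{33}(Y^{-1})_{11}.$$
*This has form iv), so $f$ is pseudoconcave.*

*Suppose that $F$ is convex on a slice $\ell=1$. Restrict to $z=0$ and $Y=\operatorname{diag}(t_1,t_2,t_3)$, and set $X_0=t_1$ if $N=3$. Then $F=t_1/t_2+t_2/t_3+t_3/t_1$ and $\ell=\sum\ell_it_i$, with all $\ell_i\ge0$. By cyclic symmetry we may assume $\ell_3>0$, so that $t_1,t_2$ are coordinates on the slice. With $t_2=\varepsilon s$, the convex functions $\varepsilon F$ tend to $t_1/s$ as $\varepsilon\downarrow0$. This limit is not convex on any open set, a contradiction.*

**Remark 3.1** *In cases i) and ii), problem $\mathcal P$ is equivalent to the semidefinite program*
$$\min\ a(y)+\operatorname{tr}(QT),\qquad \begin{pmatrix}X&I\\ I&T\end{pmatrix}\succeq0,\quad \hat Ay\le0,\quad \ell(y)=1.$$
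*Here $Q_c=0$ and $\ell=X_c$ in case i), while $a=0$ and $\ell=\operatorname{tr}(PX)$ in case ii). The matrix inequality says exactly that $X\succ0$ and $T\succeq X^{-1}$. So the optimal values agree up to sign and an additive constant, and one is attained if and only if the other is. In case iii), the transformation gives a convex program. In case iv), every local maximum of $\mathcal P$ is global, although a concave Charnes-Cooper reformulation need not exist.*

## 4 Conclusion

We have characterized the pseudoconcavity of a linear function plus any number of nonconstant matrix ratios with independent denominators, on the whole set where these are positive definite. Above a sharp threshold on the total order, every such pseudoconcave function becomes concave after one Charnes-Cooper transformation.

The four forms remain sufficient when the denominators are dependent or the domain is smaller, since pseudoconcavity passes to affine restrictions and convex subsets. We have not studied necessity in those situations.

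## References

[1] Avriel M., Diewert W. E., Schaible S. and Zang I., (1988), Generalized Concavity, Plenum Press, New York.

[2] Bekker P. A. and de Leeuw J., (1987), The rank of reduced dispersion matrices, Psychometrika, 52, 125-135.

[3] Cambini A., Crouzeix J. P. and Martein L., (2002), On the pseudoconvexity of a quadratic fractional function, Optimization, 51, 677-687.

[4] Cambini A. and Martein L., (2009), Generalized Convexity and Optimization: Theory and Applications, Springer, Berlin.

[5] Cambini A., Martein L. and Schaible S., (2005), On the pseudoconvexity of the sum of two linear fractional functions, in Generalized Convexity, Generalized Monotonicity and Applications, Springer, 161-172.

[6] Carosi L. and Martein L., (2008), A sequential method for a class of pseudoconcave fractional problems, Central European Journal of Operations Research, 16, 153-164.

[7] Carosi L. and Martein L., (2012), The sum of a linear and a linear fractional function: pseudoconvexity on the nonnegative orthant and solution methods, Bulletin of the Malaysian Mathematical Sciences Society, 35, 591-599.

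[8] Charnes A. and Cooper W. W., (1962), Programming with linear fractional functionals, Naval Research Logistics Quarterly, 9, 181-186.

[9] Horn R. A. and Johnson C. R., (2013), Matrix Analysis, 2nd ed., Cambridge University Press.

[10] Pukelsheim F., (1993), Optimal Design of Experiments, Wiley, New York.

[11] Schaible S., (1974), Parameter-free convex equivalent and dual programs of fractional programming problems, Zeitschrift für Operations Research, 18, 187-196.

[12] Schneider H. and Vidyasagar M., (1970), Cross-positive matrices, SIAM Journal on Numerical Analysis, 7, 508-519.

[13] Shen K. and Yu W., (2025), Quadratic transform for fractional programming in signal processing and machine learning, arXiv:2503.09977.
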